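\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\tu}{\bar{\theta}}
\newcommand{\Hb}{\bar H}
\newcommand{\Qb}{\bar Q}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When an Insurer Manufactures Price Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolistic insurer whose contracts move the price of a service can make that price risky and then charge for protection against it. We study this possibility in the dual-utility model of Di Giovan Paolo and Higueras (2025) by allowing the price to be random. With smooth primitives, every deterministic menu short of full insurance is strictly less profitable than some menu with a random price if probability weighting has infinite slope at zero. The same holds for strictly concave weighting if valuations have no atom at zero, premiums can be indexed to the price, and a positive mass of agents have interior deductibles. When the risk type is the probability of a loss and regularity conditions hold, we characterize optimal contracts among all randomized mechanisms with upfront premiums: they have deductibles that weakly fall as the price rises. If supply is also regular and the best deterministic menu covers every type without fully insuring all of them, an explicit inequality is necessary and sufficient for a stable price to be optimal.
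\end{abstract}

\section{Introduction}
Insurance protects its buyers from large bills, and the size of those bills is set in a market that insurance affects. Generous health coverage, for example, raises the demand for hospital care and hence its price \citep{feldstein}. \citet{dh}, henceforth DH, bring this feedback into mechanism design. Their monopolistic insurer knows that his contracts determine the service price, and that a higher price makes it more costly to go uninsured. He therefore chooses a price along with a menu. But an insurer who can choose the level of a price can also make it uncertain, and protection from uncertainty is what he sells. Does he want the price to be \textit{risky}, and which \textit{contracts} would he write to make it so?

We take up these questions in DH's model. Agents have Yaari's dual utility \citep{yaari}. They privately know a risk type when they enroll and privately learn their valuation for the service later. The service is supplied competitively. We let coverage, and therefore the market-clearing price, depend on a public event that is observed after enrollment and has no effect on tastes or technology. As in DH, the analysis has two stages. The first finds the best menu that sustains a given price distribution, and the second chooses the distribution.

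Our first two results concern \textit{regular} economies. In these, the risk type is the probability of an adverse event, and virtual values satisfy monotonicity and concavity conditions. Theorem~\ref{thm:menu} solves the first stage over all randomized mechanisms with upfront premiums, with every incentive constraint imposed. For any feasible price distribution, each type receives a \textbf{disappearing deductible contract}. She pays the bill up to a deductible, and the deductible weakly falls as the bill rises. The insurer thus makes care cheapest for his customers when it is most expensive for everyone else, and their extra demand is what makes it expensive.

Theorem~\ref{thm:test} says exactly when the insurer wants a stable price, provided that supply is regular and the best deterministic menu covers every type without fully insuring all of them. Price risk worsens the outside option, which raises premiums. To create it, the insurer must expose some customers to a random deductible and compensate them. A stable price is optimal if and only if the second force outweighs the first for every probability of a price increase. Although this comparison is local, it rules out every other price distribution.

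Theorem~\ref{thm:never} requires smooth primitives but no regularity. It gives two cases in which the first force always wins, however elastic supply is. The first is that probability weighting has infinite slope at zero, which DH exclude but standard specifications imply. Then no deterministic menu short of full insurance is optimal. The second uses preferences that DH allow. It requires strictly concave weighting, valuations with no atom at zero, and premiums that can be indexed to the price. Then no deterministic menu in which a positive mass of agents have interior deductibles is optimal.

The effect can be large. In an example with identical agents, quadratic weighting and nearly inelastic supply, there is almost nothing to insure, and the best deterministic profit is almost zero. By making the price random, the insurer earns a profit bounded away from zero, and agents lose about half of the expected value of the service. In regular economies, price impact is the sole cause: a price-taking insurer generates a constant price. The insurer in such economies does not need a lottery either. Given an arbitrarily small supply shock, deterministic contracts approximate his preferred price distribution, with a unique clearing price in each state.

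The technical difficulty is that dual utility is nonlinear in probabilities, so the problem does not separate across states. In addition, no deductible can exceed the random market price. We show that the first stage of a regular economy is strictly convex in state-by-state utilization. We then certify global optimality in the second stage with a shadow price that depends on the rank of the market price.

\paragraph{Related literature.} The model, the ex-post incentive analysis and the two-stage approach come from DH, who consider deterministic prices and non-randomized menus. They build on \citet{gmsz}. That paper and \citet{gls} give examples in which lotteries help an insurer screen agents with dual utility. Loss distributions are exogenous there. In our regular economies, lotteries are useless at a constant price, and randomness pays only because it reaches the uninsured through the market.

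The idea that a firm with market power may profit from volatility is not ours. \citet{newbery} studies a dominant firm that uses price risk against risk-averse rivals. Closest to our mechanism, \citet{rb} argue that electricity generators may create spot volatility to raise risk premia on contracts. Volatility serves trading strategies in \citet{ms} and \citet{bjw}, and exploits loss aversion in \citet{hk}. \citet{sv} study an insurer who can alter loss probabilities, and \citet{jms} a seller who profits from worsening the outside option. Our contribution is to treat the price distribution as part of a screening problem in which coverage is the only way to move the price, and to derive the optimal contracts and the conditions for volatility. The proofs adapt three known ideas: first-order risk aversion \citep{ss}, risk-reducing exchanges between pairs of states \citep{lm}, and implementation through price-contingent schedules \citep{km}.

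Section~\ref{sec:model} sets out the model. Sections~\ref{sec:first} and~\ref{sec:second} treat the two stages. Section~\ref{sec:ext} contains extensions, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Model}\label{sec:model}
\paragraph{Agents and Services.} There is a unit mass of agents. Risk types $\theta\in\Theta=[\tl,\tu]$ have distribution $F$ with a continuous positive density $f$. Type $\theta$ draws a valuation $b\ge0$ from $H_\theta$, and we write $\Hb_\theta=1-H_\theta$. An agent with $b=0$ has had no adverse event and demands nothing. An agent who obtains a fraction $x$ of the service loses $(1-x)b$ plus what she pays.

Supply $S$ is continuous, strictly increasing and unbounded, with $S(0)=0$. The prices $p^N<p^F$ that clear the market under no insurance and under full insurance solve
\[
S(p^N)=\int\Hb_\theta(p^N)\,dF,\qquad S(p^F)=\int\Hb_\theta(0)\,dF .
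\]

\paragraph{Preferences.} The disutility of a bounded loss $Y\ge0$ is $\int_0^\infty W(\Pr(Y>l))\,dl$. Adding a constant to $Y$ adds the same constant to the disutility, which extends the definition to signed losses. The weighting function $W$ is continuous and increasing, with $W(0)=0$ and $W(1)=1$. In DH's notation, $W(s)=1-g(1-s)$.

\paragraph{Smoothness.} The following assumptions hold throughout.
\begin{itemize}[nosep]
\item On $\Theta\times[0,p^F]$, the function $\Hb_\theta(b)$ is positive and $C^4$, the density $h_\theta$ is positive, and $\partial_\theta\Hb_\theta(b)>0$ for $b>0$.
\item With $\bar s=\Hb_{\tu}(0)$, the function $W$ is $C^4$ on $(0,\bar s]$, and $W'>0$ on $(0,\bar s)$.
\item On $[p^N,p^F]$, supply is $C^2$ and $S'>0$.
\end{itemize}

\paragraph{Contracts.} A contract offers quantities of the service at specified out-of-pocket costs, and the agent can always buy more at the market price $p$. DH (Lemmas 1--3) show that ex-post incentive compatible contracts correspond, without loss, to non-decreasing functions $x(b)\in[0,1]$ with $x(b)=1$ for $b>p$. An agent with valuation $b$ consumes $x(b)$, suffers the loss
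\[
L(b)=\int_0^b(1-x(z))\,dz,
\]
and pays $L(b)-(1-x(b))b$ out of pocket. The insurer pays the rest of the bill $px(b)$. A \textit{deductible} $D\in[0,p]$ is the contract $x(b)=\mathbf 1_{[b>D]}$, under which $L(b)=\min\{b,D\}$. The deductible $D=p$ is equivalent to being uninsured.

\paragraph{Timing.}
\begin{enumerate}[nosep]
\item The insurer commits to a menu of upfront premiums $t(\theta)$ and state-contingent contracts $x(\theta,\omega,\cdot)$.
\item Agents learn $\theta$ and choose an option or remain uninsured.
\item An independent public state $\omega\sim U[0,1]$ is realized, and agents learn $b$.
\item The service market clears at the price $P(\omega)$.
\end{enumerate}

\medskip
Clearing prices lie in $[p^N,p^F]$. We label states so that $P$ is non-increasing, call such a function a \textit{price schedule}, and write $G(z)=\Pr(P>z)$. Let $U(\theta,\theta')$ be minus the sum of premium and disutility when type $\theta$ takes the option meant for $\theta'$. An uninsured agent loses $\min\{b,P\}$, so the constraints are
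\begin{align}
U(\theta,\theta)&\ge U(\theta,\theta')\quad\text{for all }\theta,\theta',\tag{$IC$}\label{IC}\\
U(\theta,\theta)&\ge U_{NP}(\theta)\equiv-\int_0^{p^F}W\big(\Hb_\theta(z)G(z)\big)\,dz\quad\text{for all }\theta,\tag{$IR$}\label{IR}\\
S(P(\omega))&=\int\!\!\int_{b>0}x(\theta,\omega,b)\,dH_\theta(b)\,dF(\theta)\quad\text{for almost all }\omega.\tag{$EQ$}\label{EQ}
\end{align}
A menu that satisfies them \textit{sustains} $P$. The insurer maximizes premiums net of expected payouts.

Contracts may also depend on further lotteries, public or individual, in which case \eqref{EQ} is read in expectation given $\omega$. This convention can only enlarge the feasible set, and none of the menus we construct uses such lotteries. A menu is \textit{deterministic} if its contracts are non-random and it sustains a constant price. These are the menus that DH study.

\subsection{Discussion of the Model}
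We assume more smoothness than DH, require that some valuations exceed $p^F$, and set their surcharge on the uninsured to zero. On the other hand, we allow $W$ to have infinite slope at zero. The insurer has no new instrument in the service market. He cannot buy the service on his own account or pay agents to abstain, so he moves the price only through coverage. Section~\ref{sec:shock} replaces the payoff-irrelevant state with a small supply shock.

\section{First Stage: Menus That Sustain a Random Price}\label{sec:first}
Suppose, as in DH's examples, that $\theta\in(0,1]$ is the probability of an adverse event. Then $\Hb_\theta=\theta\Qb$, where $\Qb=1-Q$, the distribution $Q$ has density $q$, and $\Qb(0)=1$. Define the \textit{virtual weighting function} by $\Psi_\theta(0)=0$ and
\[
\Psi_\theta(T)=\frac1\theta\left[W(\theta T)-\frac{1-F(\theta)}{f(\theta)}\,T\,W'(\theta T)\right],\qquad T\in(0,1].
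\]
It is the weight, net of information rents, on a loss that has probability $T$ given an adverse event. The economy is \textbf{regular} if it has this form and:
\begin{enumerate}[label=(R\arabic*),nosep]
\item $sW'(s)$ is non-decreasing on $(0,\tu]$;
\item $\Psi_\theta'(T)$ is non-increasing in $T$ and non-decreasing in $\theta$;
\item $J_\kappa(b)=b+(\kappa-1)\Qb(b)/q(b)$ is strictly increasing on $[0,p^F]$ whenever $\kappa=\Psi'_\theta(T)$ for some $\theta$ and some $T\in(0,1)$.
\end{enumerate}

\begin{example}\label{ex:regular}
Let $F$ be uniform. The following economies are regular.
\begin{enumerate}[label=(\roman*)]
\item $W(s)=s^\gamma$ with $\frac12\le\gamma<1$, $Q$ exponential, and $\tl\ge\tu/2$. Here $\Psi_\theta(T)=\theta^{\gamma-2}[(1+\gamma)\theta-\gamma\tu]\,T^\gamma$. The coefficient is positive and non-decreasing in $\theta$, and $J_\kappa'=1$.
\item $W(s)=2s-s^2$, $Q$ uniform on $[0,1]$, and $\frac23\tu\le\tl<\tu\le\frac13$. These are the preferences and valuations of DH's first illustration. Here $\Psi'_\theta(T)=4-2\tu/\theta-(6\theta-4\tu)T<2$, and $J_\kappa'=2-\kappa$.
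\end{enumerate}
\end{example}

\begin{theorem}\label{thm:menu}
In a regular economy, every price schedule is sustained by a most profitable menu, which is unique up to null sets. When the realized price is $p$, this menu gives type $\theta$ the deductible contract
\[
D(\theta,p)=\min\{p,\ \delta(\theta,p)\},
\]
where $\delta$ is non-increasing in both $\theta$ and $p$.
\end{theorem}

An agent pays small bills in full. Once the bill exceeds her deductible $\delta$, further price increases weakly \textit{reduce} what she pays. The reduction is strict for a positive mass of types between any two prices at which the market clears, because demand must rise with supply. The proof has three steps.

\paragraph{Step 1: Virtual profits.} Let $dm=\theta\,dF$. Define the \textit{virtual cost} of a state-contingent contract as
\[
K_\theta(x)=\int_0^{p^F}\Psi_\theta\big(\Pr(L>l)\big)\,dl-\E\big[L(b)-(1-x(b))b\big],
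\]
where the probability and the expectation are taken over $b\sim Q$, the state and any lotteries.

\begin{lemma}\label{lem:profit}
In a regular economy, the profit of a menu that sustains $P$ is at most
\begin{equation}\label{eq:V}
V=\int_0^{p^F}W\big(\tl\Qb(z)G(z)\big)\,dz-\E[P\,S(P)]-\int K_\theta\,dm .
\end{equation}
If the contracts are deductibles $D(\theta,\omega)\le P(\omega)$ that are non-increasing in $\theta$, then some premiums satisfy \eqref{IC} and \eqref{IR} and, under \eqref{EQ}, yield profit $V$.
\end{lemma}

\paragraph{Step 2: Utilization.} Let $d(\omega)=\E[x\mid\omega]$ be an agent's \textit{utilization} in state $\omega$, given an adverse event. Define
\[
k_\theta(z,v)=vz+\frac{\Psi_\theta(v\Qb(z))-v\Qb(z)}{q(z)},
\]
and write $|A|$ for the probability of a set of states $A$.

\begin{lemma}\label{lem:convex}
In a regular economy:
\begin{enumerate}[label=(\arabic*),nosep]
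\item Among contracts with utilization $d(\cdot)$, the virtual cost is uniquely minimized by the deductibles $D(\omega)=\Qb^{-1}(d(\omega))$. The minimum is
\begin{equation}\label{eq:K}
K_\theta(d)=\int_0^{p^F}k_\theta\big(z,|\{D>z\}|\big)\,q(z)\,dz .
\end{equation}
\item $K_\theta(d)$ is strictly convex in $d$.
\item If $\theta<\theta'$, then $K_\theta(d\wedge d')+K_{\theta'}(d\vee d')\le K_\theta(d)+K_{\theta'}(d')$.
\end{enumerate}
\end{lemma}

\paragraph{Step 3: Sharing the fluctuations.} By the two lemmas, profit is bounded in terms of the problem
\begin{equation}\label{P1}
\min_d\int K_\theta\big(d(\theta,\cdot)\big)\,dm\quad\text{s.t.}\quad\int d(\theta,\omega)\,dm=S(P(\omega)),\quad\Qb(P(\omega))\le d(\theta,\omega)\le1.\tag{$P1$}
\end{equation}
Its solution is unique and monotone in $\theta$, so the bound is attained. To see where the shape of the contracts comes from, suppose that a type who is covered at a low price consumes less at a higher one. Some other type must then consume more at the higher price. Exchanging utilization between the two states reduces risk for both, which is impossible at the optimum.

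A random price requires the insurer to buy more when the service is dearer. A price taker would never do so.

\begin{proposition}\label{prop:taker}
In a regular economy, suppose that the insurer treats a price schedule $P$ as given and maximizes profit subject only to \eqref{IC} and \eqref{IR}. If the resulting menu satisfies \eqref{EQ}, then $P$ is almost surely constant.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:first}.

\section{Second Stage: Distribution of the Service Price}\label{sec:second}
\subsection{An Exact Test for Price Stability}
In a regular economy, let $\Pi(P)$ be the profit of the menu in Theorem~\ref{thm:menu}. The second stage maximizes $\Pi$ over price schedules. We call supply \textit{regular} if, for each $u\in(0,1]$,
\begin{equation}\label{R4}
z+\frac{S(z)-\Hb_{\tl}(z)\,W'(u\Hb_{\tl}(z))}{S'(z)}\quad\text{is non-decreasing on }[p^N,p^F].\tag{R4}
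\end{equation}
By (R1), this holds whenever $S$ is affine on $[p^N,p^F]$. Define
\[
\Delta(u,s)=W(us)-uW(s).
\]

\begin{theorem}\label{thm:test}
Consider a regular economy.
\begin{enumerate}[label=(\arabic*)]
\item An optimal price schedule and a best constant price both exist. The optimal schedule is unique almost everywhere if supply is regular and $q/S'$ is non-increasing on $[p^N,p^F]$.
\item Let supply be regular. Let $p$ be a best constant price, let $D(\theta)$ be the optimal deductibles at $p$, and suppose that $D(\tl)<p<p^F$. Then $p$ is optimal among all price schedules if and only if
\begin{equation}\label{eq:test}
\underbrace{\Delta\big(u,\Hb_{\tl}(p)\big)}_{\text{Risk imposed on the uninsured}}\ \le\ \underbrace{S'(p)\,R(u)}_{\text{Risk imposed on customers}}\qquad\text{for all }u\in(0,1),
\end{equation}
where
\[
R(u)=\inf_{\theta:\,D(\theta)>0}\frac{\Psi_\theta\big((1-u)\Qb(D(\theta))\big)-(1-u)\,\Psi_\theta\big(\Qb(D(\theta))\big)}{q(D(\theta))}.
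\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:second}. To interpret \eqref{eq:test}, raise the price slightly on an event of probability $u$. The change in the mean price has no first-order effect, because $p$ is the best constant price. What remains is the effect of risk. The left side is the additional premium that the lowest type will pay to avoid it. On the right side, $S'(p)$ is the extra demand that the insurer must generate. He does so by cutting the deductibles of those types for whom a random deductible is cheapest, at a virtual risk premium of $R(u)$ per unit.

For $W(s)=2s-s^2$, both sides are proportional to $u(1-u)$, and the test becomes
\[
\Hb_{\tl}(p)^2\le S'(p)\inf_{\theta:\,D(\theta)>0}\left(\theta-2\,\frac{1-F(\theta)}{f(\theta)}\right)\frac{\Qb(D(\theta))^2}{q(D(\theta))}.
\]
Given the price and the deductibles, inelastic supply favors volatility. So does the information-rent term, because random coverage for a low type is less attractive to the types above her.

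\subsection{Economies in Which a Stable Price Is Not Optimal}
We now drop regularity and return to general distributions $H_\theta$. The best deterministic menu may then involve limited coverage and binding global incentive constraints. We can improve on it without knowing what it is.

\begin{theorem}\label{thm:never}
Under the assumptions of Section~\ref{sec:model}, take any deterministic menu with price $p<p^F$. In each of the following cases, some menu that sustains two distinct prices is strictly more profitable.
\begin{enumerate}[label=(\alph*)]
\item $W(s)/s\to\infty$ as $s\to0$.
\item $W$ is strictly concave, $H_\theta(0)=0$ for all $\theta$, premiums may depend on the realized price, and $x(\theta,\cdot)$ is non-constant on $(0,p)$ for a positive mass of types.
\end{enumerate}
\end{theorem}

Case (a) includes $W(s)=s^\gamma$ with $0<\gamma<1$. When $\bar s<1$, it also includes the weighting functions of \citet{tk} and \citet{prelec} at their usual parameter values. Here the insurer waives all cost sharing with a small probability $u$, which drives the price to $p^F$. This costs him an amount of order $u$. For the uninsured it is a rare disaster, and they weight it by an amount of larger order.

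The last condition in case (b) holds if a positive mass of types have a deductible in $(0,p)$. Here the insurer moves the price slightly up or down and adjusts premiums so that no customer's maximal loss depends on the state. Customers then bear only second-order risk. The uninsured pay exactly the market price with positive probability, so they bear first-order risk.

In both cases, the perturbation disturbs the incentive constraints. Lemma~\ref{lem:repair} in Appendix~\ref{app:never} restores all of them at a cost proportional to the disturbance.

\section{Extensions}\label{sec:ext}
\subsection{A Single Risk Type}
Suppose that all agents have the same known type, so that $\Hb=\theta\Qb$ and $\Psi(T)=W(\theta T)/\theta$. Let $\Pi_0(z)$ be the profit at the constant price $z$, and define $D(z)$ by $\Hb(D(z))=S(z)$.

\begin{proposition}\label{prop:single}
With a single type, concave $W$ and \textup{(R3)}, the highest profit from a schedule $P$ is
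\[
\Pi(P)=\int_{p^N}^{p^F}\left[G(z)\,\Pi_0'(z)+\Delta\big(G(z),\Hb(z)\big)-\frac{S'(z)}{h(D(z))}\,\Delta\big(1-G(z),S(z)\big)\right]dz .
\]
For $W(s)=2s-s^2$, let $B(z)=\Hb(z)^2-S(z)^2S'(z)/h(D(z))$. If $B>0$ and the function
\[
G(z)=\min\left\{1,\ \max\left\{0,\ \frac12+\frac{\Pi_0'(z)}{2B(z)}\right\}\right\}
\]
is non-increasing on $[p^N,p^F)$, then it gives the optimal price distribution.
\end{proposition}

In the last case, an interior solution of DH's second-stage problem is the \textit{median} of the optimal price.

\begin{example}\label{ex:large}
Let $\theta=1$, $Q$ be uniform on $[0,1]$, $W(s)=2s-s^2$ and $S(p)=(2p)^\varepsilon$. Then $p^F=\frac12$, and $p^N\to0$ as $\varepsilon\to0$. Without an insurer, the service is almost free.

Every feasible deductible is at most $p^N$, and every feasible quantity is at least $1-p^N$. Hence, uniformly in $P$,
\begin{align*}
\Pi(P)&=\int_0^{1/2}\big[W((1-z)G(z))-G(z)\big]\,dz+O(p^N)\\
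&=\frac34-\ln2-\int_0^{1/2}(1-z)^2\big(G(z)-G_0(z)\big)^2dz+O(p^N),\qquad G_0(z)=\frac{1-2z}{2(1-z)^2}.
\end{align*}
A constant price $p$ earns $-p^3/3+O(p^N)$, so the best constant price and its profit both tend to zero. Since $G_0$ is decreasing, the optimal $G$ converges to $G_0$ in mean square, and optimal profit converges to $\frac34-\ln2\approx0.057$. The ratio of the two profits is therefore unbounded. The agents' payoff converges to $-\int_0^{1/2}W((1-z)G_0(z))\,dz=-\frac14$, whereas without an insurer it converges to zero.
\end{example}

\subsection{Small Supply Shocks}\label{sec:shock}
Without shocks, a contract written on the price alone leaves the market with several clearing prices. Now let supply in state $\omega$ be $(1+\sigma\omega)S(p)$, where $\sigma>0$.

\begin{proposition}\label{prop:shock}
Let $P^*$ be an optimal schedule in a regular economy without shocks.
\begin{enumerate}[label=(\arabic*)]
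\item For every $\varepsilon>0$ and all sufficiently small $\sigma>0$, there is a menu of deductibles that depend only on the type and the price, with the following properties. Given enrollment, each state has exactly one clearing price $P(\omega)$. The menu satisfies \eqref{IC} and \eqref{IR}, its profit is at least $\Pi(P^*)-\varepsilon$, and $\E|P-P^*|\le\varepsilon$.
\item Suppose that no constant price is optimal without shocks. Along any sequence of menus whose profits are within $o(1)$ of the supremum as $\sigma\to0$, the variance of the price is eventually bounded away from zero.
\end{enumerate}
\end{proposition}

Excluding lotteries therefore does not remove manufactured risk, because the insurer can amplify a small amount of existing noise. The proofs for this section are in Appendix~\ref{app:ext}.

\section{Conclusion}\label{sec:conc}
An insurer with price impact can be a source of the risk that he covers. In regular economies he sustains it with disappearing deductibles, and Theorem~\ref{thm:test} tells when he chooses to, under its conditions on supply and coverage. In the two cases of Theorem~\ref{thm:never}, any price impact at all is enough. The analysis also suggests a remedy. If coverage may depend on the state only through the price, and may not increase with it, then demand slopes downward. Without shocks, the clearing price is then unique, and DH's problem is restored.

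Several questions remain open. Our exact test does not cover menus that exclude some types, and our closed form is for a single type. The arguments also rely on dual utility and on the insurer's ability to commit.

\begin{thebibliography}{99}
\bibitem[Banerjee et~al.(2023)]{bjw} Banerjee, S., R. Jagannathan, and K. Wang (2023). ``Price Destabilizing Speculation: The Role of Strategic Limit Orders.'' NBER Working Paper 30828.
\bibitem[Di Giovan Paolo and Higueras(2025)]{dh} Di Giovan Paolo, A., and J. Higueras (2025). ``Price Impact of Insurance.'' arXiv:2503.01780.
\bibitem[Feldstein(1973)]{feldstein} Feldstein, M. (1973). ``The Welfare Loss of Excess Health Insurance.'' \textit{Journal of Political Economy} 81.
\bibitem[Gershkov et~al.(2023)]{gmsz} Gershkov, A., B. Moldovanu, P. Strack, and M. Zhang (2023). ``Optimal Insurance: Dual Utility, Random Losses, and Adverse Selection.'' \textit{American Economic Review} 113.
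\bibitem[Ghossoub et~al.(2026)]{gls} Ghossoub, M., B. Li, and B. Shi (2026). ``Optimal Insurance in a Monopoly: Dual Utilities with Hidden Risk Attitudes.'' arXiv:2504.01095.
\bibitem[Heidhues and K\H{o}szegi(2014)]{hk} Heidhues, P., and B. K\H{o}szegi (2014). ``Regular Prices and Sales.'' \textit{Theoretical Economics} 9.
\bibitem[Jehiel et~al.(1996)]{jms} Jehiel, P., B. Moldovanu, and E. Stacchetti (1996). ``How (Not) to Sell Nuclear Weapons.'' \textit{American Economic Review} 86.
\bibitem[Klemperer and Meyer(1989)]{km} Klemperer, P., and M. Meyer (1989). ``Supply Function Equilibria in Oligopoly under Uncertainty.'' \textit{Econometrica} 57.
\bibitem[Landsberger and Meilijson(1994)]{lm} Landsberger, M., and I. Meilijson (1994). ``Co-monotone Allocations, Bickel--Lehmann Dispersion and the Arrow--Pratt Measure of Risk Aversion.'' \textit{Annals of Operations Research} 52.
\bibitem[Milgrom and Segal(2002)]{envelope} Milgrom, P., and I. Segal (2002). ``Envelope Theorems for Arbitrary Choice Sets.'' \textit{Econometrica} 70.
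\bibitem[Muermann and Shore(2005)]{ms} Muermann, A., and S. Shore (2005). ``Spot Market Power and Futures Market Trading.'' Financial Markets Group Discussion Paper 531.
\bibitem[Newbery(1978)]{newbery} Newbery, D. (1978). ``Stochastic Limit Pricing.'' \textit{Bell Journal of Economics} 9.
\bibitem[Prelec(1998)]{prelec} Prelec, D. (1998). ``The Probability Weighting Function.'' \textit{Econometrica} 66.
\bibitem[Robinson and Baniak(2002)]{rb} Robinson, T., and A. Baniak (2002). ``The Volatility of Prices in the English and Welsh Electricity Pool.'' \textit{Applied Economics} 34.
\bibitem[Schlesinger and Venezian(1986)]{sv} Schlesinger, H., and E. Venezian (1986). ``Insurance Markets with Loss-Prevention Activity: Profits, Market Structure, and Consumer Welfare.'' \textit{RAND Journal of Economics} 17.
\bibitem[Segal and Spivak(1990)]{ss} Segal, U., and A. Spivak (1990). ``First Order versus Second Order Risk Aversion.'' \textit{Journal of Economic Theory} 51.
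\bibitem[Tversky and Kahneman(1992)]{tk} Tversky, A., and D. Kahneman (1992). ``Advances in Prospect Theory: Cumulative Representation of Uncertainty.'' \textit{Journal of Risk and Uncertainty} 5.
\bibitem[Yaari(1987)]{yaari} Yaari, M. (1987). ``The Dual Theory of Choice under Risk.'' \textit{Econometrica} 55.
\end{thebibliography}

\appendix
\section{Proofs of Results in Section~\ref{sec:first}}\label{app:first}
Condition (R1) and the boundedness of $W$ imply that $sW'(s)\to0$ as $s\to0$. Hence $\Psi$ and $k$ are jointly continuous on their compact domains.

\begin{proof}[Proof of Lemma~\ref{lem:profit}]
Let $T_\theta(l)$ be the probability, given an adverse event, that the loss under the contract for $\theta$ exceeds $l$. The loss is zero otherwise, so
\[
U(\theta,\theta')=-t(\theta')-\int_0^{p^F}W(\theta T_{\theta'}(l))\,dl .
\]
The derivative in $\theta$ is $-I(\theta,T_{\theta'})$, where $I(\theta,T)=\int_0^{p^F}T(l)W'(\theta T(l))\,dl$. By (R1), $I$ is bounded and non-decreasing in $T$. The envelope theorem \citep[Theorem~2]{envelope} gives
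\begin{equation}\label{eq:env}
U(\theta,\theta)=U(\tl,\tl)-\int_{\tl}^\theta I(s,T_s)\,ds .
\end{equation}
Solving for $t$ and integrating by parts,
\[
\int t\,dF=-U(\tl,\tl)-\int\!\!\int_0^{p^F}\Psi_\theta(T_\theta(l))\,dl\,dm .
\]
By \eqref{IR}, $-U(\tl,\tl)$ is at most the first term of \eqref{eq:V}. By \eqref{EQ}, payouts equal $\E[PS(P)]$ minus out-of-pocket payments. This proves the bound.

For the second claim, define premiums by \eqref{eq:env} with $U(\tl,\tl)=U_{NP}(\tl)$. The function $T_\theta(l)=\Qb(l)\,|\{D(\theta,\cdot)>l\}|$ is non-increasing in $\theta$ and at most $\Qb(l)G(l)$. Therefore
\begin{align*}
U(\theta,\theta)-U(\theta,\theta')&=\int_{\theta'}^\theta\big[I(s,T_{\theta'})-I(s,T_s)\big]\,ds\ge0,\\
U(\theta,\theta)-U_{NP}(\theta)&=\int_{\tl}^\theta\big[I(s,\Qb G)-I(s,T_s)\big]\,ds\ge0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
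Let $\rho(Y)=\int_0^\infty\Psi_\theta(\Pr(Y>l))\,dl$ for bounded $Y\ge0$. If $\xi$ is uniform on $(0,1)$, concavity of $\Psi_\theta$ gives $\E[\Psi'_\theta(\xi)\mathbf 1_A]\le\Psi_\theta(\Pr A)$ for every event $A$. Hence $\rho(Y)\ge\E[\Psi_\theta'(\xi)Y]$. Equality holds for a loss $Y_0$ when $\xi$ is its rank from the top, with ties broken independently. Taking conditional expectations,
\begin{equation}\label{eq:sub}
\rho(Y)-\rho(Y_0)\ge\E\big[\zeta(Y_0)(Y-Y_0)\big],\qquad\zeta(Y_0)=\E[\Psi_\theta'(\xi)\mid Y_0].
\end{equation}
The function $\zeta$ is non-decreasing. The variable $\zeta(Y_0)$ is integrable and lies almost surely in the interval $\Psi'_\theta((0,1))$. Since \eqref{eq:sub} holds at every $Y_0$, $\rho$ is convex.

\medskip\noindent\textit{Part (1).} Given the state and any lotteries, the expected out-of-pocket payment is
\[
\int_0^{p^F}(1-x(z))\big(\Qb(z)-zq(z)\big)\,dz .
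\]
For deductibles we also have $\Pr(L>z)=\Qb(z)\,|\{D>z\}|$, and \eqref{eq:K} follows.

Let $x_0=\mathbf 1_{[b>D(\omega)]}$ and $Y_0=\min\{b,D(\omega)\}$, and set $\kappa(\omega)=\zeta(D(\omega))$. In each state, $b>D(\omega)$ has probability at least $\Qb(p^F)>0$. So $\kappa$ is integrable and lies almost surely in $\Psi'_\theta((0,1))$. For any other contract $x$, with loss $Y$,
\[
\E\big[\zeta(Y_0)(Y-Y_0)\big]=\E\int_0^{p^F}\big(x_0(z)-x(z)\big)\left(\int_{b>z}\zeta(Y_0)\,dQ\right)dz .
\]
The inner integral equals $\kappa\Qb(z)$ for $z>D$. It is at most $\kappa\Qb(z)$ for $z<D$, where $x_0-x\le0$. If $x$ has utilization $d$, we obtain
\[
K_\theta(x)-K_\theta(x_0)\ge\E\int(x_0-x)J_\kappa(z)\,q\,dz=\E\int(x_0-x)\big[J_\kappa(z)-J_\kappa(D)\big]\,q\,dz .
\]
By (R3), the last integrand is non-negative, and it vanishes almost everywhere only if $x=x_0$ almost everywhere.

\medskip\noindent\textit{Part (2).} The cost $K_\theta(x)$ is convex in $x$, because $\rho$ is convex and $L$ is affine in $x$. A proper mixture of the deductible contracts for $d\ne d'$ has the mixed utilization, but it is not a deductible contract. Part (1) then gives strict convexity.

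\medskip\noindent\textit{Part (3).} Fix $z$, and let $A=\{D>z\}$ and $A'=\{D'>z\}$. The two parts of (R2) give, in turn,
\[
k_\theta(z,|A\cup A'|)-k_\theta(z,|A|)\le k_\theta(z,|A'|)-k_\theta(z,|A\cap A'|)\le k_{\theta'}(z,|A'|)-k_{\theta'}(z,|A\cap A'|).
\]
Integrate against $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
\textit{Existence and uniqueness in \eqref{P1}.} The feasible set is closed, convex and bounded in $L^2$, and it contains $d=S(P)/m(\Theta)$. The objective is strictly convex. It is continuous in $L^2$ by \eqref{eq:K} and bounded convergence, and hence weakly lower semicontinuous. So \eqref{P1} has a unique solution $d$. Let $D=\Qb^{-1}(d)$.

\medskip\noindent\textit{Monotonicity in the type.} Relabel types increasingly so that $m$ is Lebesgue measure. Suppose that $d(\theta,\omega)>d(\theta',\omega)$ on a set of triples with $\theta<\theta'$ that has positive measure. By Fubini's theorem, there are $r>0$ and an interval $E$ of length less than $r$ such that $d(\theta,\omega)>d(\theta+r,\omega)$ on a subset of $E\times[0,1]$ of positive measure. For each $\theta\in E$, give $\theta$ the statewise minimum of the two utilizations and give $\theta+r$ the maximum. The result is feasible, differs from $d$, and costs no more by Lemma~\ref{lem:convex}(3). This contradicts uniqueness.

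\medskip\noindent\textit{Comparison across states.} We claim that, for almost all $(\theta,\omega,\omega')$ with $P(\omega)\ge P(\omega')$,
\begin{equation}\label{eq:shape}
D(\theta,\omega')\ge\min\{D(\theta,\omega),P(\omega')\}.
\end{equation}
For such a pair of states, let
\[
\alpha_\theta=\Big(d(\theta,\omega')-\max\{d(\theta,\omega),\Qb(P(\omega'))\}\Big)^+,\qquad\beta_\theta=\big(d(\theta,\omega)-d(\theta,\omega')\big)^+,
\]
and let $\bar\alpha,\bar\beta\le1$ be their $m$-integrals. The claim is that $\bar\alpha=0$. Total utilization is weakly higher at $\omega$, so $\bar\beta\ge\bar\alpha$.

If the claim fails, Fubini's theorem gives $r\ne0$ and a set $E$ of states of positive measure, disjoint from $E+r$, such that each pair $(\omega,\omega')=(\omega,\omega+r)$ with $\omega\in E$ has $P(\omega)\ge P(\omega')$ and $\bar\alpha>0$. For each such pair, add $(\bar\beta\alpha_\theta-\bar\alpha\beta_\theta)/2$ to $d(\theta,\omega)$ and subtract it from $d(\theta,\omega')$. This changes $d$ on a set of positive measure and preserves total utilization.

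For each type, the two utilizations move toward each other without crossing. When $\alpha_\theta>0$, the one at $\omega'$ stays above $\Qb(P(\omega'))$. When $\beta_\theta>0$, the one at $\omega$ stays above $d(\theta,\omega')\ge\Qb(P(\omega))$. So the new allocation is feasible.

Each type's two values are mixed with some weight $\tau_\theta(\omega)\in[0,\frac12]$. Her new utilization is therefore the average, over $y\in[0,1]$, of the functions obtained by swapping the pairs with $\tau_\theta(\omega)>y$. A swap leaves \eqref{eq:K} unchanged, so by convexity her cost does not rise. This contradicts uniqueness and proves \eqref{eq:shape}.

\medskip\noindent\textit{The menu.} Let $\delta(\theta,p)$ be the essential supremum of $D$ on $\{(\theta',\omega):\theta'\ge\theta,\ P(\omega)\ge p\}$, or zero if this set is null. It is non-increasing in both arguments. Monotonicity in the type and \eqref{eq:shape} give $D(\theta,\omega)\ge\min\{P(\omega),\delta(\theta,P(\omega))\}$ almost everywhere.

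Conversely, the set that defines $\delta(\theta,P(\omega))$ contains $[\theta,\tu]\times[0,\omega]$. Hence $D(\theta,\omega)\le\delta(\theta,P(\omega))$ at every interior Lebesgue point of $D$. Since $D\le P$, we have $D=\min\{P,\delta\}$ almost everywhere.

The deductibles $\min\{P,\delta\}$ are non-increasing in $\theta$ everywhere, so by Lemma~\ref{lem:profit} they attain the upper bound on profit. Any other optimal menu must attain it too. By uniqueness in \eqref{P1}, Lemma~\ref{lem:convex}(1) and \eqref{eq:env}, it has the same contracts and premiums almost everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:taker}]
The proof of Lemma~\ref{lem:profit} bounds a price taker's profit by \eqref{eq:V}, with $\E[PS(P)]$ replaced by $\int\E[P\,d(\theta,\cdot)]\,dm$. Maximize this bound over $\Qb(P)\le d\le1$. The first two parts of the preceding proof apply. The maximizer is therefore unique and has a version that is monotone in $\theta$, so it is the insurer's choice.

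Suppose that $P(\omega)>P(\omega')$ and $d(\theta,\omega)>d(\theta,\omega')$. Swapping these two values is feasible, preserves $K_\theta$ and lowers expenditure. Pairing states as above shows that such triples form a null set. Total utilization is thus weakly lower at higher prices, while supply is strictly higher. So \eqref{EQ} forces $P$ to be constant.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:second}
For $z\in[p^N,p^F]$, let
\[
a(z,u)=\frac{W(u\Hb_{\tl}(z))-uS(z)}{S'(z)}-uz .
\]
For deductible contracts, write $A_{\theta,z}$ for the set of states in which the deductible of type $\theta$ exceeds $z$. Since $G=1$ below $p^N$, equations \eqref{eq:V} and \eqref{eq:K} give
\begin{equation}\label{eq:layers}
V=\text{const}+\int_{p^N}^{p^F}a(z,G(z))\,S'(z)\,dz-\int\!\!\int_0^{p^F}k_\theta(z,|A_{\theta,z}|)\,q(z)\,dz\,dm .
\end{equation}
We use two monotonicity properties. Condition \eqref{R4} says that $\partial_ua$ is non-increasing in $z$. Also, $\partial_vk_\theta(z,v)=J_\kappa(z)$ with $\kappa=\Psi'_\theta(v\Qb(z))$. This is strictly increasing in $z$ for $v\in(0,1)$, because $\kappa$ is non-decreasing in $z$, $J_\kappa$ increases with $\kappa$, and (R3) holds.

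\begin{proof}[Proof of Part (1)]
Take a maximizing sequence $(P_n,d_n)$. By Helly's selection theorem and weak compactness, along a subsequence $P_n\to P$ pointwise and $d_n\to d$ weakly in $L^2$. The constraints of \eqref{P1} pass to the limit. The first two terms of \eqref{eq:V} converge, and the cost is weakly lower semicontinuous. So $P$ is optimal. The same argument applies within constant schedules.

For uniqueness, write the first integral in \eqref{eq:layers} as
\[
\int_0^1\!\int_{p^N}^{P(\omega)}\partial_ua(z,\omega)\,S'(z)\,dz\,d\omega .
\]
By \eqref{R4}, it is concave in the non-increasing function $y=S(P)$. If $q/S'$ is non-increasing, then $\Qb\circ S^{-1}$ is convex, so the feasible pairs $(y,d)$ form a convex set. The cost is strictly convex in $d$, and $d$ determines $y$. Hence the maximizer is unique.
\end{proof}

\begin{proof}[Proof of Part (2)]
The hypothesis implies $p\in(p^N,p^F)$. At this price, \eqref{P1} has a multiplier $c$ for market clearing, and for almost every $\theta$,
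\[
k_\theta(D(\theta),1)=c\ \text{ if }D(\theta)>0,\qquad k_\theta(0,1)\ge c\ \text{ if }D(\theta)=0 .
\]
Since $k_\theta(z,1)$ is continuous and strictly increasing in $z$, we may take $D$ to be continuous and these conditions to hold everywhere. A small change in $p$, in either direction, can be absorbed by types with deductibles bounded away from zero. Optimality of $p$ therefore gives $a(p,1)+c=0$.

Let $R_\theta(u)=k_\theta(D(\theta),1-u)-(1-u)c$ for types with $D(\theta)>0$. This is the expression whose infimum is $R(u)$. Each $R_\theta$ is concave and continuous and vanishes at $0$ and $1$, so the same is true of $R$. Set $C(u)=cu-R(u)$, which is convex and absolutely continuous. Then
\[
a(p,u)+C(u)=\frac{\Delta(u,\Hb_{\tl}(p))}{S'(p)}-R(u),
\]
so \eqref{eq:test} says that $a(p,u)+C(u)\le0$ for all $u$.

\medskip\noindent\textit{Necessity.} Suppose that \eqref{eq:test} fails at $u$. Then $a(p,u)+cu-R_\theta(u)>0$ on a nondegenerate compact interval $E$ of types with positive deductibles. On the states $[0,u]$, raise the price so that supply rises by $\varepsilon$, and raise the utilization of each type in $E$ by $\varepsilon/m(E)$. This is feasible in \eqref{P1} for small $\varepsilon$. By \eqref{eq:layers}, $V$ changes by
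\[
\frac{\varepsilon}{m(E)}\int_E\big[a(p,u)+cu-R_\theta(u)\big]\,dm+o(\varepsilon)>0 .
\]
By Theorem~\ref{thm:menu}, the new schedule is sustained by a menu that earns at least this value of $V$.

\medskip\noindent\textit{Sufficiency.} Take any schedule and any $d$ feasible in \eqref{P1}. Add to \eqref{eq:layers} the term
\[
\int_0^1C'(\omega)\Big[S(P(\omega))-\int d(\theta,\omega)\,dm\Big]\,d\omega=0 .
\]
Because $\{P>z\}=[0,G(z))$ up to a null set, we obtain
\begin{equation}\label{eq:lag}
V=\text{const}+\int\big[a(z,G(z))+C(G(z))\big]S'\,dz-\int\!\!\int\Big[k_\theta(z,|A_{\theta,z}|)-\int_{A_{\theta,z}}C'\Big]q\,dz\,dm .
\end{equation}
We show that the deterministic menu optimizes both brackets pointwise.

For $z>p$, \eqref{R4} and \eqref{eq:test} give $a(z,u)+C(u)\le a(p,u)+C(u)\le0$. So $u=0$ maximizes the first bracket. For $z<p$,
\[
a(z,u)+C(u)-a(z,1)-C(1)\le a(p,u)+C(u)-a(p,1)-c\le0,
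\]
so $u=1$ maximizes it.

For the second bracket, let $|A|=v$. Since $C'$ is non-decreasing,
\begin{equation}\label{eq:bid}
\int_AC'\le C(1)-C(1-v)=cv+R(1-v)\le k_\theta(D(\theta),v).
\end{equation}
The last inequality follows from the definition of $R$ when $D(\theta)>0$. It extends by continuity to the lowest type with $D(\theta)=0$, if there is one. It then extends to all higher types, because $k_\theta$ is non-decreasing in $\theta$ by (R2).

For $z>D(\theta)$, \eqref{eq:bid} gives $k_\theta(z,v)\ge\int_AC'$, so $A=\emptyset$ minimizes the second bracket. For $z<D(\theta)$,
\[
k_\theta(z,v)-k_\theta(z,1)\ge k_\theta(D(\theta),v)-c\ge\int_AC'-C(1),
\]
so $A=[0,1]$ minimizes it. The deterministic menu therefore maximizes \eqref{eq:lag}.
\end{proof}

\section{Proof of Theorem~\ref{thm:never}}\label{app:never}
Represent a contract at price $p$ by the probability measure $\nu$ on $[0,p]$ with $x(b)=\nu([0,b))$ almost everywhere. It is a non-random contract that applies the deductible $D$ to a share $\nu(dD)$ of the service. For type $\theta$:
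\begin{itemize}[nosep]
\item the loss is $\int\min\{b,D\}\,d\nu$;
\item expected demand is $\int\Hb_\theta(D)\,d\nu$;
\item the expected out-of-pocket payment is $\int D\Hb_\theta(D)\,d\nu$;
\item disutility is $\int Z(\theta,D)\,d\nu$, where $Z(\theta,D)=\int_0^DW(\Hb_\theta(b))\,db$.
\end{itemize}

\medskip
Fix the deterministic menu $(\nu_\theta,t(\theta))$. Its premiums are bounded, by \eqref{IC}. A \textit{perturbation of size $\eta$} maps each contract $\nu$ to a state-contingent contract $\mathcal T\nu$ with disutility $\int Z(\theta,D)\,d\nu+e(\theta,\nu)$. We require that $e$ be measurable, that $|e|$, $|\partial_\theta e|$ and $|\partial^2_\theta e|$ be at most $\eta$, and that $\partial_\theta e$ be continuous in $\nu$ for the total variation norm.

\begin{lemma}\label{lem:repair}
For every perturbation of sufficiently small size $\eta$, there are contracts $\tilde\nu_\theta$ and premiums $\tilde t(\theta)$ such that:
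\begin{enumerate}[label=(\arabic*),nosep]
\item the menu $(\mathcal T\tilde\nu_\theta,\tilde t(\theta))$ satisfies \eqref{IC};
\item $\|\tilde\nu_\theta-\nu_\theta\|$ and $|\tilde t(\theta)-t(\theta)|$ are $O(\eta)$, uniformly in $\theta$ and $\mathcal T$;
\item the unperturbed contracts $\tilde\nu_\theta$ generate total demand of at least $S(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Z(\theta)=Z(\theta,p)$ and $z_0=\min Z'>0$. Let $\pi_\alpha$ put mass $\alpha$ on $p$ and mass $1-\alpha$ on $0$. Since $p^N\le p<p^F$, there is $\alpha_0\in(0,1]$ such that total demand is $S(p)$ when everyone holds $\pi_{\alpha_0}$.

Let $\alpha(\theta)$ decrease linearly from $2\alpha_0/3$ to $\alpha_0/3$, and let $\tau(\theta)=|\alpha'|\int_{\tl}^\theta Z(s)\,ds$. In the auxiliary menu $(\pi_{\alpha(\theta)},\tau(\theta))$, type $\theta$ loses
\[
|\alpha'|\int_\theta^{\theta'}\big(Z(s)-Z(\theta)\big)\,ds\ \ge\ \tfrac12|\alpha'|z_0(\theta-\theta')^2
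\]
by reporting $\theta'$. Let $M=1+\max|Z''|/z_0$. Choose $N$ with $Nz_0\ge3/\alpha_0$ and $N|\alpha'|z_0\ge M$. For $\lambda=N\eta\le1$, set
\[
\tilde\nu_\theta=(1-\lambda)\nu_\theta+\lambda\,\pi_{\alpha(\theta)+\xi(\theta)},
\]
where $\xi(\theta)$ is the smallest solution, with $|\xi|\le1/(Nz_0)$, of
\[
\lambda\xi Z'(\theta)+\partial_\theta e\big(\theta,(1-\lambda)\nu_\theta+\lambda\pi_{\alpha(\theta)+\xi}\big)=0 .
\]
Here $\partial_\theta$ acts on the first argument of $e$. The left side is continuous in $\xi$ and has weakly opposite signs at the two endpoints. So a smallest solution exists, and it is measurable in $\theta$. Since $0\le\alpha+\xi\le\alpha_0$, claim (3) holds.

Let $\Gamma(\theta,\theta')=\lambda\xi(\theta')Z(\theta)+e(\theta,\tilde\nu_{\theta'})$, and set
\[
\tilde t(\theta')=(1-\lambda)t(\theta')+\lambda\tau(\theta')-\Gamma(\theta',\theta').
\]
Claim (2) is immediate. When $\theta$ reports $\theta'$, her premium plus disutility has three parts: $1-\lambda$ times its value in the original menu, $\lambda$ times its value in the auxiliary menu, and $\Gamma(\theta,\theta')-\Gamma(\theta',\theta')$. The last part and its $\theta$-derivative vanish at $\theta=\theta'$, and its second derivative is at most $M\eta$ in absolute value. Misreporting therefore costs her at least $\frac12(\lambda|\alpha'|z_0-M\eta)(\theta-\theta')^2\ge0$. This proves claim (1).
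\end{proof}

Under the repaired menu, each type's payoff differs from its original value by $O(\eta)$.

\begin{proof}[Proof of Case (a)]
Let $\mathcal T\nu$ give full coverage on an event of probability $u$, and the contract $\nu$ otherwise. Its disutility is $\int\!\int_0^DW((1-u)\Hb_\theta(b))\,db\,d\nu$. As $\Hb_\theta$ is bounded away from zero, this is a perturbation of size $O(u)$. Apply Lemma~\ref{lem:repair}.

The market clears at $p^F$ on the event, and at a price $p'\in[p,p+O(u)]$ off it. No deductible exceeds $p'$, so the contracts are valid at these prices. Premiums, expected payouts and payoffs all change by $O(u)$. Now $G=1$ below $p$ and $G\ge u$ on $[p,p^F)$. Hence every outside option falls by at least
\[
(p^F-p)\,W\big(u\Hb_{\tl}(p^F)\big).
\]
Raising all premiums by this amount less $O(u)$ preserves \eqref{IC} and \eqref{IR}. Since $W(s)/s\to\infty$, profit rises strictly for small $u$.
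\end{proof}

\begin{proof}[Proof of Case (b)]
A positive mass of types have $\nu_\theta((0,p))>0$. Hence $p>p^N$, and we can choose a constant $n$ such that $\varphi(D)=D/p-nD(p-D)$ satisfies
\begin{equation}\label{eq:phi}
-\int\!\!\int\varphi(D)h_\theta(D)\,d\nu_\theta\,dF=S'(p).
\end{equation}
For small $\varepsilon>0$, the map $D\mapsto D\pm\varepsilon\varphi(D)$ increases from $0$ to $p\pm\varepsilon$ on $[0,p]$. Let $\chi=1-\varepsilon^{3/2}$. Use two equally likely events, $+$ and $-$. On the event $\pm$, let $\mathcal T\nu$ replace each deductible $D$ by $\chi(D\pm\varepsilon\varphi(D))$ and add $\mp\chi\varepsilon\int\varphi\,d\nu$ to the premium. Including this adjustment, the loss is
\[
Y^\pm(b)=\int\min\{b\mp\chi\varepsilon\varphi(D),\ \chi D\}\,d\nu .
\]

\noindent\textit{Size of the perturbation.} Regard $Y^\pm$ as functions on $\mathbb R$. They have the same maximum, are strictly increasing below it, and satisfy
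\[
Y^+(b-2\varepsilon\|\varphi\|_\infty)\le Y^-(b)\le Y^+(b+2\varepsilon\|\varphi\|_\infty).
\]
For $l$ below the maximum, let $\beta^\pm(l)=\max\{0,(Y^\pm)^{-1}(l)\}$. Then $|\beta^+-\beta^-|\le2\varepsilon\|\varphi\|_\infty$. Because $\Hb_\theta(0)=1$, we have $\Pr(Y^\pm>l)=\Hb_\theta(\beta^\pm(l))$.

The disutility of $\mathcal T\nu$ is therefore the average of the disutilities of $Y^+$ and $Y^-$, plus the integral over a bounded range of $l$ of
\[
W\!\left(\frac{\Hb_\theta(\beta^+)+\Hb_\theta(\beta^-)}2\right)-\frac{W(\Hb_\theta(\beta^+))+W(\Hb_\theta(\beta^-))}2 .
\]
This expression is $C^4$ in $(\theta,\beta^+,\beta^-)$, symmetric in $\beta^\pm$, and zero when $\beta^+=\beta^-$. So it and its first two $\theta$-derivatives are $O(\varepsilon^2)$.

In the average of the two disutilities, the premium adjustments cancel. What is left is
\[
\frac12\sum_\pm\int Z\big(\theta,\chi(D\pm\varepsilon\varphi(D))\big)\,d\nu=\int Z(\theta,D)\,d\nu+O(\varepsilon^{3/2}),
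\]
and the same estimate holds for two $\theta$-derivatives. All bounds are uniform in $\nu$. Moreover, $\beta^\pm(l)$ and the maximum loss are continuous in $\nu$, so $\partial_\theta e$ is continuous in $\nu$ by bounded convergence. The perturbation thus has size $O(\varepsilon^{3/2})$. Apply Lemma~\ref{lem:repair}.

\medskip\noindent\textit{Prices.} The factor $\chi$ raises demand, by at most $O(\varepsilon^{3/2})$. By \eqref{eq:phi} and claims (2) and (3) of the lemma, demand on the event $\pm$ lies between $S(p)\pm\varepsilon S'(p)-O(\varepsilon^2)$ and $S(p)\pm\varepsilon S'(p)+O(\varepsilon^{3/2})$. The clearing prices therefore satisfy
\[
p\pm\varepsilon-O(\varepsilon^2)\le P^\pm\le p\pm\varepsilon+O(\varepsilon^{3/2}).
\]
For small $\varepsilon$ they are distinct and exceed the largest deductible $\chi(p\pm\varepsilon)$. So the contracts are valid at these prices.

\medskip\noindent\textit{Profit.} Terms of order $\varepsilon$ cancel across the two events, so expected premiums and payouts change by $O(\varepsilon^{3/2})$. Payoffs also change by $O(\varepsilon^{3/2})$. The outside option of type $\theta$ falls by
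\[
\varepsilon\big[2W(\Hb_\theta(p)/2)-W(\Hb_\theta(p))\big]+O(\varepsilon^{3/2}).
\]
By strict concavity and compactness of $\Theta$, the bracket is bounded below by a positive constant. All premiums can then be raised by a common amount of order $\varepsilon$, and profit rises strictly.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:ext}}\label{app:ext}
\begin{proof}[Proof of Proposition~\ref{prop:single}]
With one type, \eqref{IR} binds and profit equals \eqref{eq:V}. Lemma~\ref{lem:convex}(1) uses only concavity and (R3). Together with \eqref{EQ}, it shows that the optimal deductible at price $z$ is $D(z)$.

This function decreases from $p^N$ to $0$, with $-h(D(z))D'(z)=S'(z)$. For almost all $z$, the realized deductible exceeds $D(z)$ with probability $1-G(z)$. Changing variables in \eqref{eq:layers} and using $\Pi_0(p^N)=0$,
\[
\Pi(P)=\int_{p^N}^{p^F}\phi(z,G(z))\,dz,\qquad\phi(z,u)=S'(z)\big[a(z,u)+k(D(z),1)-k(D(z),1-u)\big].
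\]
Constant schedules give $\phi(z,1)=\Pi_0'(z)$. Substituting the definitions of $a$ and $k$ into $\phi(z,u)-u\phi(z,1)$ gives the two terms in $\Delta$.

For quadratic $W$, we have $\Delta(u,s)=s^2u(1-u)$, so $\phi(z,u)=u\Pi_0'(z)+u(1-u)B(z)$. The stated $G$ maximizes this pointwise, and it is feasible when it is non-increasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shock}]
\textit{Part (1).} Let $d^*$ be the utilization in Theorem~\ref{thm:menu} for $P^*$. Choose a continuous, strictly decreasing $P:[0,1]\to(p^N,p^F)$ close to $P^*$ in $L^1$, and set $d'=\max\{d^*,\Qb(P)\}$.

For small $\sigma$, the quantity $y(\omega)=(1+\sigma\omega)S(P(\omega))$ lies between $m(\Theta)\Qb(P(\omega))$ and $m(\Theta)$. In each state, mix $d'$ with either $1$ or $\Qb(P(\omega))$, using a weight common to all types, so that total utilization is $y(\omega)$. The result $d$ is non-decreasing in $\theta$, and
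\[
\|d-d'\|_{L^1}=\E\Big|y-\int d'\,dm\Big| .
\]
Thus $d$ is close to $d^*$ when $P$ is close to $P^*$ and $\sigma$ is small. Lemma~\ref{lem:profit} provides premiums that satisfy \eqref{IC} and \eqref{IR}. Profit is given by \eqref{eq:V} with $\E[Py]$ as the second term, so it is close to $\Pi(P^*)$.

At the price $P(\omega')$, let the deductible be $\Qb^{-1}(d(\theta,\omega'))$. At a price outside $[P(1),P(0)]$, use the deductible of the nearest endpoint, capped at the price. There are three cases.
\begin{itemize}[nosep]
\item At $P(\omega')$, demand is $y(\omega')$, which equals supply in state $\omega$ exactly when $\omega=\omega'$.
\item Above $P(0)$, demand is $S(P(0))$, which is less than supply.
\item Below $P(1)$, demand is at least $(1+\sigma)S(P(1))$, which exceeds supply.
\end{itemize}
So the clearing price is unique in every state.

\medskip\noindent\textit{Part (2).} Suppose that the variance vanishes along a subsequence. Prices are at most $p^F$, so along a further subsequence they converge in $L^2$ to a constant $p$. Let $\bar d_\sigma(\theta)$ be expected utilization over all states. Treating all randomness as a lottery, Lemma~\ref{lem:convex}(1) bounds the virtual cost of type $\theta$ from below by $K_\theta(\bar d_\sigma(\theta))$.

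Any weak limit of $\bar d_\sigma$ is feasible in \eqref{P1} at the constant price $p$. By the bound in Lemma~\ref{lem:profit} and weak lower semicontinuity, profits have upper limit at most $\Pi(p)<\Pi(P^*)$. This contradicts part (1).
\end{proof}

\end{document}
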